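# Fair Shares of Unknown Optima in Submodular Subset Selection: An Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair subset selection often measures each group's benefit as a share of the best value that group could obtain alone. For submodular objectives these optima are NP-hard to compute. Existing algorithms substitute estimates and lose a factor $1-1/e$, in addition to the loss from optimization. We determine how much of this second loss is necessary. For $m$ monotone submodular objectives and a budget enlarged by a factor $L$, the best polynomial-time ratio, unless NP = RP, is

$$\rho(m,L)=\Big(1-\frac1e\Big)\big(1-e^{-L}\big)+\frac1e\big(1-e^{-L/m}\big).$$

For $L=1$, this is about $0.544$ for two objectives and decreases to $(1-1/e)^2$. The hardness holds for coverage functions, even when one feasible set is optimal for all of them. The matching algorithm attains the ratio in expectation under a matroid constraint, or under a knapsack constraint with one extra item. Under a large cardinality constraint, it does so with high probability. Finally, if a list of $M$ solutions may be returned, beating $1-1/e$ by a constant requires $L(1+\ln M)=\Omega(m)$, which is tight up to logarithmic factors.

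## 1 Introduction

A selected subset, such as the seeds of a campaign or a slate of recommendations, often has to serve several groups. Groups differ in size and in how easily they are reached, so their raw utilities are not comparable. A standard remedy is to divide each utility by its own maximum.

More formally, let $V$ be a set of $n$ items. Let $\mathcal I$ consist of the independent sets of a matroid, or of the sets of cost $c(S)\le k$ for positive item costs $c(v)\le k$. Let $g_1,\dots,g_m$ be normalized, monotone, submodular functions given by rational value oracles, with $\mathtt{OPT}_i=\max_{S\in\mathcal I}g_i(S)>0$. We write $g(v\mid S)=g(S\cup\{v\})-g(S)$ and $\kappa=1-1/e$.

In *Submodular Maximization with Fair Representation* (SMFR), Fazzone et al. (2024) consider one utility function and $d$ representativeness functions, so $m=d+1$. A set is $(\alpha,\beta)$-approximate if it attains a share $\alpha$ of the first optimum and a share $\beta$ of each of the others. Their algorithm returns $O(1/\varepsilon)$ sets, each using $O(\log(d/\varepsilon))$ times the budget. It matches every attainable pair $(\alpha,\beta)$ by $(\delta\alpha-\varepsilon,\delta\beta-\varepsilon)$. The factor $\delta\le\kappa$ comes entirely from estimating the optima.

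**Example 1.** *An agency knows that some $k$ seeds are optimal for all of its $d$ communities at once, and it can afford far more than $k$ seeds. If it knew the $d$ optimal values, $O(k\log d)$ seeds would give every community 99% of its optimum. It does not know them. Can it promise even 64%?*

To study this question, fix weights $w_i\in(0,1]$ with $\max_iw_i=1$, and let

$$\lambda^*=\max_{\mathcal D}\ \min_{i\in[m]}\ \frac{\mathbb E_{S\sim\mathcal D}\,g_i(S)}{w_i\,\mathtt{OPT}_i},\tag{1}$$

where $\mathcal D$ ranges over distributions on $\mathcal I$. We call this problem *Share Maximization* (SM). Taking $w$ proportional to $(\alpha,\beta,\dots,\beta)$ expresses a prescribed trade-off in SMFR. Allowing distributions only strengthens the benchmark.

For a positive integer $L$, a set is *$L$-feasible* if it is a union of $L$ independent sets or, for a knapsack, if it costs at most $Lk+\max_vc(v)$. An algorithm returning sets $S_1,\dots,S_M$ has *ratio* $\gamma$ if, on every instance, some index $a$ satisfies

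$$\mathbb E\,g_i(S_a)\ge\gamma\,\lambda^*w_i\,\mathtt{OPT}_i\quad\text{for all }i\in[m].$$

Unless stated otherwise, $M=1$.

**Our Contributions.**

- We prove that no polynomial-time algorithm has a constant ratio above $\rho(m,L)$ unless NP = RP (Theorem 1).
- We give an algorithm with ratio $\rho(m,L)-\varepsilon$ (Theorem 2). Known techniques give $\kappa(1-e^{-L})$ by estimating the optima, or $1-e^{-L/m}$ by splitting the budget equally. The new ratio exceeds both for every $m\ge2$.
- We determine, up to logarithmic factors, the combinations of budget and list size that remove the loss (Corollary 1 and Theorem 3). In particular, the factor $1-1/e$ on $\beta$ in the SMFR guarantee is optimal, and the answer in Example 1 is no for large $d$.

For $L=1$, the bounds compare as follows.

| $m$ | 2 | 3 | 5 | $\to\infty$ |
|---|---|---|---|---|
| Ratio from known algorithms | 0.400 | 0.400 | 0.400 | 0.400 |
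| Known hardness | 0.632 | 0.632 | 0.632 | 0.632 |
| **Exact threshold** | **0.544** | **0.504** | **0.466** | **0.400** |

**Paper Organization.** Section 2 discusses earlier work. Section 3 gives the hardness results, Section 4 the matching algorithm, and Section 5 the algorithm for lists. Section 6 concludes. The study is theoretical, and all proofs are in Appendix A.

## 2 Related Work

**Multi-objective Submodular Maximization.** For objectives on known scales, Krause et al. (2008) introduced Saturate, which attains the optimal minimum with a logarithmically larger budget. Anari et al. (2019) treated matroids. Chekuri et al. (2010) gave a multi-objective continuous greedy algorithm and a $(\kappa-\varepsilon)$-approximate Pareto set for constant $m$. Udwani (2018) and Spaeh & Miyauchi (2025) approach $\kappa$ under large cardinality constraints. Udwani also gave a faster algorithm with ratio $\kappa^2$, but in his setting the second factor is avoidable.

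**Objectives Normalized by Their Optima.** With equal weights, Eq. 1 is the max-min form of the bargaining solution of Kalai & Smorodinsky (1975). He & Kempe (2016) use this normalization for robust influence maximization. They note that the normalizers are hard to compute, and obtain ratio $\kappa$, up to an additive error, with a logarithmically larger budget. Their work and that of Fazzone et al. (2024) are the closest to ours. We know of no earlier result that reduces the estimation loss or proves it necessary.

**Techniques.** Our algorithm uses the inequalities of Wolsey (1982) and the exponential-clock argument of Vondrák (2007). It also uses the approximate-or-separate method of Buchbinder et al. (2025), which builds on Gupta & Levin (2020). Our reduction starts from Feige (1998) and uses the pruning idea behind P-selectivity (Selman, 1979; Beigel et al., 1995). The new ingredients are the hard instances with a common optimum, the reduction of the unknown optima to $m$ hypotheses, and the rule for dividing the budget among them.

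## 3 Hardness of SM

The following informal example shows the obstruction.

**Example 2.** *Take two coverage instances on disjoint item sets. One of them hides a perfect cover of size $k$, while any $xk$ items that an algorithm can find in either instance cover a fraction of about $1-e^{-x}$. Let $u_j$ be the uncovered fraction of instance $j$, and put*

$$g_i=\kappa(1-u_1u_2)+(1-\kappa)(1-u_i).$$

*A perfect cover in instance 1 gives $(g_1,g_2)=(1,\kappa)$, and both values are optimal. An algorithm that cannot locate the cover does best to split its budget evenly. It then obtains $g_1\approx\kappa^2+(1-\kappa)(1-e^{-1/2})\approx0.544$.*

The general construction has one coverage instance for each $s$-subset of the objectives.

**Theorem 1.** *Fix integers $m\ge s\ge1$ and $M\ge1$, a rational $L\ge1$, and $\varepsilon>0$. Let $\theta=sM^{1/s}L/m$. Unless NP = RP, no randomized polynomial-time algorithm for SM with cardinality constraint $k$ that returns $M$ sets of size at most $Lk$ has ratio*

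$$\kappa(1-e^{-L})+(1-\kappa)(1-e^{-\theta})+\varepsilon.$$

*This holds even if the $g_i$ are explicit weighted coverage functions, all $w_i=1$, $k$ exceeds any given constant, and one feasible set maximizes every $g_i$. For deterministic algorithms, P ≠ NP suffices.*

*Proof.* See Appendix A.1. □

For $M=s=1$, the bound is $\rho(m,L)+\varepsilon$. Since $k$ can be large and the bound is continuous in $L$, one extra item does not help. The theorem therefore applies to both types of constraint.

For fixed $m\ge2$, the Pareto set of Chekuri et al. (2010) contains a set that gives every objective a share $\kappa-\varepsilon$ on these instances. Theorem 1 shows that such a set can be efficiently listed but cannot be efficiently picked out of the list.

**Corollary 1.** *Under the same assumptions, no constant ratio above*

$$\kappa(1-e^{-L})+\frac{L(1+\ln M)}{m}$$

*is attainable. Consequently, if $\delta-\varepsilon>1-1/e$, no polynomial-time SMFR algorithm with $L(1+\ln M)=o(d)$ guarantees the representativeness share $\delta\beta-\varepsilon$.*

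*Proof.* See Appendix A.1. □

## 4 The Share-Hedge Framework

We first compute estimates $A_i\in[\delta\,\mathtt{OPT}_i,\mathtt{OPT}_i]$, where $\delta\in[1/2,\kappa)$ is a rational constant. It can be taken arbitrarily close to $\kappa$, using the deterministic algorithms of Sviridenko (2004) for a knapsack and Buchbinder & Feldman (2024) for a matroid. Define

$$\phi_i=\frac{\delta g_i}{w_iA_i},\qquad t_i^*=\frac{\delta\lambda^*\mathtt{OPT}_i}{A_i}\in[\delta\lambda^*,\lambda^*],\qquad \rho_\delta=\delta(1-e^{-L})+(1-\delta)(1-e^{-L/m}).$$

The goal is $\mathbb E\,\phi_i(S)\ge(\rho_\delta-\varepsilon)t_i^*$ for all $i$, although the targets $t_i^*$ are unknown.

The targets are within a factor $\delta$ of one another. For each $j$, we therefore consider the hypothesis that objective $j$ can receive $t$ while all others receive $\delta t$. Let $P$ be the matroid polytope, or $\{y\in[0,1]^V:\sum_vc(v)y_v\le k\}$, and put

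$$W_i(S,y)=\phi_i(S)+\sum_{v\in V}y_v\,\phi_i(v\mid S).$$

**Definition 1.** $K_j(t)$ is the set of $y\in P$ such that, for all $S\subseteq V$, we have $W_j(S,y)\ge t$ and $W_i(S,y)\ge\delta t$ for every $i\ne j$.

**Lemma 1.** *For every $j$, we have $1/(2m)\le t_j^*\le1$, and $K_j(t)\neq\emptyset$ whenever $t\le t_j^*$.*

*Proof.* See Appendix A.2. □

For each $j$, the algorithm keeps a level $t_j$ that it has not refuted and a candidate point $y^j\in P$. It assigns a portion $\tau_j$ of the budget $L$ to hypothesis $j$ and forms $z=\sum_j\tau_jy^j$. Let $D(x,y)=(e^{-x}-e^{-y})/(y-x)$, with $D(x,x)=e^{-x}$. The value to be certified for objective $i$ is

$$H_i(\tau)=(1-e^{-\tau_i})\,t_i+\delta\,D(\tau_i,L)\sum_{j\ne i}\tau_jt_j.$$

Equal levels and an equal split give exactly $\rho_\delta t_i$. The next lemma shows that unequal levels are never worse.

**Lemma 2.** *Let $t_1,\dots,t_m>0$, $\sigma=L/m$, and $\zeta=\delta Le^{\sigma}D(\sigma,L)/(1-\delta)$. There is $\mu>0$ for which the numbers*

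$$\tau_i=\max\{0,\ \sigma+\zeta(1-\mu/t_i)\}\tag{2}$$

*sum to $L$. They satisfy $H_i(\tau)\ge\rho_\delta t_i$ for all $i$.*

*Proof.* See Appendix A.3. □

The value $H_i$ is what a greedy analysis gives when hypothesis $i$ is served last. A greedy process can serve only one hypothesis last. The sum $z$, however, has no order, so each objective can be analyzed along its own path from $0$ to $z$.

Let $R(z)$ contain each item $v$ independently with probability $1-e^{-z_v}$, and let $z^{-i}=z-\tau_iy^i$. With $r$ uniform in $[0,1]$, the two *test sets* of objective $i$ are

$$R(rz^{-i})\qquad\text{and}\qquad R(z^{-i}+r\tau_iy^i).$$

Call $S$ a *witness* if, for some $j$, the point $y^j$ violates a constraint of $K_j(t_j)$ indexed by $S$.

**Lemma 3.** *If each test set of objective $i$ is a witness with probability at most $\varepsilon/(1+L)$, then $\mathbb E\,\phi_i(R(z))\ge(1-\varepsilon)H_i(\tau)$.*

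*Proof.* See Appendix A.4. □

Algorithm 1 combines the three lemmas. The sample size $N$ and the rounding procedure are specified in Appendix A.5.

**Algorithm 1: Share-Hedge**

1. Compute $A_1,\dots,A_m$. For each $j$, set $t_j=1$ and start an ellipsoid search $E_j$ for a point of $K_j(t_j)$.
2. Run each $E_j$ until it has a pending proposal $y^j\in P$, cutting off proposals outside $P$ directly. Whenever $E_j$ reports emptiness, replace $t_j$ by $(1-\varepsilon)t_j$ and restart it.
3. Compute $\tau$ by Eq. 2 and set $z=\sum_j\tau_jy^j$.
4. Draw $N$ independent samples of each of the $2m$ test sets. If one is a witness, pass a violated constraint to the corresponding $E_j$ and return to Step 2.
5. Round the point $x$ given by $x_v=1-e^{-z_v}$, and return the result.

**Theorem 2.** *For every fixed $\varepsilon>0$, Share-Hedge can be run in time polynomial in $n$, $m$, $L$ and the encoding length so that it returns an $L$-feasible set $S$ with*

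$$\mathbb E\,g_i(S)\ge(\rho(m,L)-\varepsilon)\,\lambda^*w_i\,\mathtt{OPT}_i\quad\text{for all }i.$$

*Under a cardinality constraint $k\ge Cm\varepsilon^{-3}\ln(2m)$, for an absolute constant $C$, it returns a set of size at most $Lk$ that satisfies all $m$ bounds without the expectation, with probability at least $1-2^{-n}$.*

*Proof.* See Appendix A.5. □

For fixed $m$, smaller values of $k$ can be handled by exhaustive search. Thus, under a cardinality constraint, $\rho(m,L)$ is also the threshold when both the output and the benchmark are single sets.

## 5 Trading Budget for List Size

Corollary 1 says that beating $1-1/e$ by a constant requires $L(1+\ln M)=\Omega(m)$. Up to logarithmic factors, the same resources already remove the loss entirely.

**Theorem 3.** *Let $s\in[m]$, $\varepsilon\in(0,1)$, and $q=m\lceil4/\varepsilon\rceil$. In time $(eq/s)^s$ times a polynomial, a deterministic algorithm returns $M\le(eq/s)^s$ sets that are $L$-feasible for $L=O\big(\frac qs\log\frac{2s}{\varepsilon}\big)$. For every $S^*\in\mathcal I$, some returned set $S$ satisfies*

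$$g_i(S)\ge g_i(S^*)-\varepsilon\,\mathtt{OPT}_i\quad\text{for all }i.$$

*For every choice of $s$, we have $L(1+\ln M)=O\big(\frac m\varepsilon\log^2\frac{2m}\varepsilon\big)$.*

*Proof.* See Appendix A.6. □

In the language of SMFR, this list matches every attainable pair $(\alpha,\beta)$ by $(\alpha-\varepsilon,\beta-\varepsilon)$.

## 6 Conclusion and Future Work

We determined the computational cost of measuring fairness against unknown optima. A fraction $1-1/e$ of each target can be pursued with the whole budget. In the worst case, the remaining fraction can be pursued with only a $1/m$ portion of it.

Two questions remain open. One is the exact threshold for lists of a fixed size $M\ge2$. The other is the threshold under a general matroid when a single set must meet all the bounds, rather than meeting them in expectation.

## References

N. Anari, N. Haghtalab, S. Naor, S. Pokutta, M. Singh, and A. Torrico. Structured robust submodular maximization: Offline and online algorithms. *AISTATS*, 2019.

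R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Inf. Comput.*, 1995.

N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. *FOCS*, 2024.

N. Buchbinder, J. Naor, and D. Wajc. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605, 2025.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010. Theorem numbers refer to arXiv:0909.4348.

T. Ezra, M. Feldman, and M. Schlesinger. On the (in)approximability of combinatorial contracts. *ITCS*, 2024. arXiv:2311.18425.

A. Fazzone, Y. Wang, and F. Bonchi. Fair representation in submodular subset selection: A Pareto optimization approach. *TMLR*, 2024.

U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

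A. Gupta and R. Levin. The online submodular cover problem. *SODA*, 2020.

X. He and D. Kempe. Robust influence maximization. *KDD*, 2016.

E. Kalai and M. Smorodinsky. Other solutions to Nash's bargaining problem. *Econometrica*, 1975.

A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *JMLR*, 2008.

A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory*, 1979.

F. Spaeh and A. Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.

M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 2004.

R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. *NeurIPS*, 2018.

J. Vondrák. *Submodularity in Combinatorial Optimization*. PhD thesis, Charles University, 2007.

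L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

## A Proofs of Lemmas and Theorems

### A.1 Proofs of Theorem 1 and Corollary 1

We use Feige's theorem in the form proved by Ezra et al. (2024, Proposition 3.2). For fixed $C_0>1$ and $\eta\in(0,1/e)$, a polynomial-time reduction maps a Boolean formula to an integer $k$ and a coverage function $h$, the fraction of a universe covered, such that:

- every singleton has value $1/k$;
- if the formula is satisfiable, some $k$-set has value $1$;
- otherwise, $h(S)\le1-e^{-|S|/k}+\eta$ whenever $|S|\le C_0k$.

Take $C_0=\ln(1/\eta)$, so that the last bound holds for all $S$. Replacing the instance by $p$ disjoint copies, and $k$ by $pk$, preserves all three properties by concavity of $1-e^{-x}$. Hence any constant number of instances can be given a common, arbitrarily large $k$.

We also use the following telescoping bound. If $B$ pairs $a_T,b_T\in[0,1]$ satisfy $a_T\ge b_T-\eta$, then $\prod a_T\ge\prod b_T-B\eta$.

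**Construction.** Let $B=\binom ms$ and $\Gamma=\kappa(1-e^{-L})+(1-\kappa)(1-e^{-\theta})$. We may assume $\varepsilon<1$. Choose a rational $\nu\in(\kappa,\kappa+\varepsilon/4]$ and put $\omega=\nu/(1-\nu)>e-1$. Choose $\eta>0$ with

$$2B\eta\le\varepsilon/4,\qquad B\eta(1+\omega)\le\frac{\omega-e+1}{3e}.\tag{3}$$

Given $B$ formulas indexed by the $s$-subsets $T\subseteq[m]$, build their instances $h_T$ on disjoint item sets $V_T$ with a common $k$. Let $u_T(S)=1-h_T(S\cap V_T)$ and

$$g_i=\nu\Big(1-\prod_Tu_T\Big)+(1-\nu)\Big(1-\prod_{T\ni i}u_T\Big).$$

Each parenthesis is a coverage function on a product of universes, in which a tuple is covered when one of its coordinates is. Since $B$ is constant, the instance has polynomial size.

**Claim.** *If formula $T^*$ is the only satisfiable one, then its perfect cover maximizes every $g_i$, and $\mathtt{OPT}_i=1$ for $i\in T^*$.*

The perfect cover gives value $1$ for $i\in T^*$, which is optimal, and value $\nu$ for $i\notin T^*$. Fix $i\notin T^*$ and a set $S$ with $|S|\le k$. Put $x=1-|S\cap V_{T^*}|/k$ and $U=\prod_{T\ne T^*}u_T(S)$. At most $xk$ items of $S$ lie outside $V_{T^*}$. The singleton values and the bound for unsatisfiable formulas give

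$$u_{T^*}(S)\ge x,\qquad U\ge1-x,\qquad U\ge e^{-x}-B\eta.$$

Since $i\notin T^*$,

$$g_i(S)\le\nu(1-xU)+(1-\nu)(1-U)=1-(1-\nu)\,U(1+\omega x).$$

It suffices to show that $U(1+\omega x)\ge1$. For $x\le1/3$, this follows from

$$(1-x)(1+\omega x)=1+x\big(\omega(1-x)-1\big)\ge1.$$

For $x\in[1/3,1]$, convexity gives $e^x\le1+(e-1)x$. Hence, by Eq. 3,

$$U(1+\omega x)\ge1+(\omega-e+1)xe^{-x}-B\eta(1+\omega)\ge1.$$

This proves the claim, and shows that $\lambda^*=1$ in this case.

**Discarding a formula.** Suppose an algorithm has ratio $\Gamma+\varepsilon$ on instances with a common optimum. We run it under its time bound and replace illegal outputs by empty sets, so that it can be applied to any instance. Run it $N$ times independently on the instance above.

For each output $S$ and each $T$, let $x_T=|S\cap V_T|/k$. Compare $h_T(S\cap V_T)$ with a rational number between $1-e^{-x_T}+\eta$ and $1-e^{-x_T}+2\eta$. If it is larger, formula $T$ is satisfiable, and we report this. Otherwise, every output satisfies

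$$g_i(S)\le\nu(1-e^{-L})+(1-\nu)\big(1-e^{-\ell_i(S)}\big)+2B\eta,\qquad\text{where }\ell_i(S)=\sum_{T\ni i}x_T.\tag{4}$$

Let $\bar\ell_{ia}$ be the average of $\ell_i(S_a)$ over the runs. Since $\sum_i\bar\ell_{ia}\le sL$, fewer than $sL/\theta=mM^{-1/s}$ indices $i$ have $\bar\ell_{ia}>\theta$. A uniformly random $s$-set consists only of such indices with probability less than $1/M$. By a union bound, some $T$ contains, for every $a$, an index $i(a)$ with $\bar\ell_{i(a),a}\le\theta$. We find such a $T$ by enumeration and discard its formula.

By Eq. 4, concavity, and the choices of $\nu$ and $\eta$, the average of $g_{i(a)}(S_a)$ over the runs is at most $\Gamma+\varepsilon/2$ for every $a$. By Hoeffding's inequality, the averages of all $mM$ quantities $g_i(S_a)$ are within $\varepsilon/4$ of their expectations, except with probability $2mMe^{-N\varepsilon^2/8}$.

Outside this exceptional event, $T$ is not the only satisfiable formula. If it were, the claim would give an index $a$ whose averages are at least $\Gamma+3\varepsilon/4$ for all $i\in T$. Thus discarding $T$ preserves whether at least one of the $B$ formulas is satisfiable.

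**Deciding SAT.** Keep a list of formulas, initially just the input. For each variable in turn, replace every listed formula by its two restrictions. Then, while the list has at least $B$ members, apply the procedure above to $B$ of them, and either accept or discard one. When no variables remain, accept if some listed formula is true.

There are only linearly many applications, so a polynomial $N$ makes the total error probability less than $1/2$. An unsatisfiable input is never accepted. Hence NP = RP. For a deterministic algorithm, $N=1$ suffices and there is no error, so P = NP. □

**Proof of Corollary 1.** Take $s=\max\{1,\lceil\ln M\rceil\}\le1+\ln M$. If $s>m$, the stated bound exceeds $1$. This is unattainable on the instances above, where all $g_i\le1$ and some $\mathtt{OPT}_i=1$. Otherwise $M^{1/s}\le e$, so

$$(1-\kappa)(1-e^{-\theta})\le\theta/e\le sL/m.$$

For SMFR, use the hard instance with $m=d$ as the representativeness functions, and a copy of $g_1$ as the utility. The pair $(\alpha,\beta)=(1,1)$ is attainable, and $\delta-\varepsilon$ exceeds the bound for a sufficiently large constant $d$. □

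### A.2 Proof of Lemma 1

An objective with $w_i=1$ shows that $\lambda^*\le1$. The uniform distribution on the $m$ individual maximizers shows that $\lambda^*\ge1/m$. Since $\delta\ge1/2$, the bounds on $t_j^*$ follow.

Let $X$ be drawn from an optimal distribution in Eq. 1, and let $y_v=\Pr[v\in X]$, so that $y\in P$. For every $S$, monotonicity and submodularity give $\phi_i(X)\le\phi_i(S)+\sum_{v\in X}\phi_i(v\mid S)$. Taking expectations yields $W_i(S,y)\ge t_i^*$. Moreover, $t_i^*\ge\delta\lambda^*\ge\delta t_j^*$ for all $i$ and $j$. Hence $y\in K_j(t)$ whenever $t\le t_j^*$. □

### A.3 Proof of Lemma 2

At $\mu=\min_it_i$, every $\tau_i$ is at least $\sigma$. At $\mu=\max_it_i$, every $\tau_i$ is at most $\sigma$. The sum is continuous and piecewise linear in $\mu$, so a suitable $\mu$ exists and can be found by sorting the breakpoints.

Let $\bar t=\frac1L\sum_i\tau_it_i$. Whenever $\tau_i>0$, we have $\tau_i-\sigma=\zeta(1-\mu/t_i)$. Therefore

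$$\zeta\sum_i\tau_i(1-\mu/t_i)=\sum_i\tau_i^2-L^2/m\ge0.$$

Together with the Cauchy–Schwarz inequality, this gives

$$\mu\le\frac{L}{\sum_i\tau_i/t_i}\le\bar t.\tag{5}$$

Next, $D(x,y)=e^{-y}e^{\Lambda(y-x)}$, where $\Lambda(u)=\ln\int_0^1e^{ru}\,dr$ is convex. The ratio $p(x)=D(x,\sigma)/D(x,L)$ is nondecreasing, because

$$(\ln p)'(x)=\Lambda'(L-x)-\Lambda'(\sigma-x)\ge0.$$

Thus $(x-\sigma)p(x)\ge(x-\sigma)p(\sigma)$ for every $x$. Also, $(1-\delta)p(\sigma)=\delta L/\zeta$. It follows that

$$\begin{aligned}(1-\delta)(e^{-\sigma}-e^{-\tau_i})&=(1-\delta)D(\tau_i,L)(\tau_i-\sigma)p(\tau_i)\\&\ge\delta L\,D(\tau_i,L)\,\frac{\tau_i-\sigma}{\zeta}\\&\ge\delta L\,D(\tau_i,L)\Big(1-\frac\mu{t_i}\Big),\end{aligned}\tag{6}$$

where the last step uses Eq. 2.

Finally, substitute $\sum_{j\ne i}\tau_jt_j=(L-\tau_i)t_i+L(\bar t-t_i)$ into $H_i$ to get

$$\frac{H_i(\tau)}{t_i}-\rho_\delta=(1-\delta)(e^{-\sigma}-e^{-\tau_i})+\delta L\,D(\tau_i,L)\Big(\frac{\bar t}{t_i}-1\Big).$$

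By Eq. 6, this is at least $\delta L\,D(\tau_i,L)(\bar t-\mu)/t_i$, which is nonnegative by Eq. 5. □

### A.4 Proof of Lemma 3

Let $\Phi(z)=\mathbb E\,\phi_i(R(z))$ and $\eta=\varepsilon/(1+L)$. Since $\Pr[v\notin R(z)]=e^{-z_v}$, we have $\partial\Phi/\partial z_v=\mathbb E\,\phi_i(v\mid R(z))$.

Consider a segment $z(r)=z_0+r\ell y$ with $z_0\ge0$, $y\in P$ and $\ell\in[0,L]$. Along it,

$$\frac{d}{dr}\Phi(z(r))=\ell\big(\mathbb E\,W_i(R(z(r)),y)-\Phi(z(r))\big).$$

Suppose that $W_i(R(z(r)),y)\ge b\ge0$, except with probability at most $\eta$ over $r$ and $R$. Since $W_i\ge0$ always, integration gives

$$\begin{aligned}\Phi(z(1))&=e^{-\ell}\Phi(z_0)+\int_0^1\ell e^{-\ell(1-r)}\,\mathbb E\,W_i(R(z(r)),y)\,dr\\&\ge e^{-\ell}\Phi(z_0)+b(1-e^{-\ell}-\ell\eta)\\&\ge e^{-\ell}\Phi(z_0)+(1-\varepsilon)\,b\,(1-e^{-\ell}).\end{aligned}\tag{7}$$

The last step uses $1-e^{-\ell}\ge\ell/(1+\ell)\ge\ell/(1+L)$.

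First apply Eq. 7 from $0$ to $z^{-i}$, with $\ell=L-\tau_i$ and $y=z^{-i}/\ell$, skipping this step if $\ell=0$. The function $W_i(S,\cdot)$ is affine, so every set $S$ that is not a witness satisfies

$$W_i(S,y)\ge b=\frac\delta\ell\sum_{j\ne i}\tau_jt_j.$$

Then apply Eq. 7 from $z^{-i}$ to $z$, with $\ell=\tau_i$, $y=y^i$ and $b=t_i$. Since $e^{-\tau_i}(1-e^{-(L-\tau_i)})=(L-\tau_i)D(\tau_i,L)$, the two bounds combine to give $\Phi(z)\ge(1-\varepsilon)H_i(\tau)$. □

### A.5 Proof of Theorem 2

Assume $\varepsilon\le1/2$ and $\delta\ge\kappa-\varepsilon$, so that $\rho_\delta\ge\rho(m,L)-\varepsilon$. We prove the bounds with error $O(\varepsilon)$, and the theorem follows by rescaling $\varepsilon$. Exponentials are evaluated to polynomially many bits, with $x$ rounded down. The resulting errors are absorbed in $\varepsilon$, and all cuts are exact.

**Running time.** Given a separation oracle for a rational polytope with bounded facet encoding length, the ellipsoid method finds a point of it or correctly reports emptiness in oracle-polynomial time (Grötschel et al., 1988, Theorem 6.4.1). Every answer given to $E_j$ is a valid violated constraint. If $E_j$ ends by finding a point, that point remains its proposal and is never cut.

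By Lemma 1, $t_j$ is lowered only when $t_j>t_j^*$. Hence

$$t_j\ge(1-\varepsilon)t_j^*\ge1/(4m)$$

throughout, and each search restarts $O(\varepsilon^{-1}\log(2m))$ times. Every pass through Step 4 except the last supplies a cut. The number of passes therefore has a known polynomial bound $J$.

**Fractional value.** Let $\pi=\varepsilon2^{-n-1}$ and $N=\lceil(1+L)\varepsilon^{-1}\ln(J/\pi)\rceil$. If the hypothesis of Lemma 3 fails for some $i$ in a pass, that pass finds no witness with probability at most $\pi/J$. Let $G_i$ be the multilinear extension of $\phi_i$. By Lemmas 2 and 3, with probability at least $1-\pi$, the final point satisfies

$$G_i(x)=\mathbb E\,\phi_i(R(z))\ge b_i:=(1-\varepsilon)\rho_\delta t_i\ge(1-\varepsilon)^2\rho_\delta t_i^*\quad\text{for all }i.\tag{8}$$

The value $t_i^*$ of $\phi_i$ corresponds to the value $\lambda^*w_i\mathtt{OPT}_i$ of $g_i$. It remains to round $x$, which satisfies $x\le\mathbf 1$ and $x\le z\in LP$.

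We use Theorem 1.4 of Chekuri et al. (2010). Swap rounding turns a point $x$ of a matroid polytope into an independent set $X$, without reference to an objective. For every nonnegative monotone submodular $\phi$ with multilinear extension $G$, it gives $\mathbb E\,\phi(X)\ge G(x)$. If all marginals of $\phi$ lie in $[0,1]$, it also gives

$$\Pr[\phi(X)\le(1-\varepsilon)G(x)]\le e^{-\varepsilon^2G(x)/8}.$$

**Matroid.** For $Y\subseteq Z\subseteq V$, we have $x(Z)\le|Z\setminus Y|+L\operatorname{rank}(Y)$. By the matroid union theorem, the minimum of the right side over $Y$ is the rank of $Z$ in the $L$-fold union. Thus $x$ lies in the polytope of that matroid, in which independence can be tested in polynomial time. Swap rounding gives the result.

**Knapsack.** The cost of $x$ is at most $Lk$. While two coordinates $u,v$ are fractional, move along the line with direction $\mathbf 1_u/c(u)-\mathbf 1_v/c(v)$ to one of its two endpoints in the unit cube, choosing the probabilities so that the mean displacement is zero. This preserves the cost and makes a coordinate integral.

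By submodularity, every $G_i$ is convex on this line, so its expectation does not decrease. Rounding up the last fractional coordinate adds at most $\max_vc(v)$ to the cost.

**Cardinality.** Assume Eq. 8 and let $\xi=\varepsilon^2/(16\ln(2m))$. Starting from $Q=\emptyset$, add an item $v$ as long as some $i$ has $\phi_i(Q)<b_i$ and $\phi_i(v\mid Q)>\xi b_i$. Each $i$ causes at most $\lceil1/\xi\rceil$ additions, so $|Q|\le\varepsilon k$ when $C$ is large enough.

The point $(1-\varepsilon)x$ then lies in the polytope of the sets of size at most $Lk-|Q|$. Swap-round it to a set $X$.

If $\phi_i(Q)<b_i$, the function $\phi_i(Q\cup\cdot)/(\xi b_i)$ has marginals in $[0,1]$. Its multilinear extension at $(1-\varepsilon)x$ is at least $(1-\varepsilon)/\xi$, because $G_i$ is concave along nonnegative rays. The tail bound gives

$$\Pr[\phi_i(Q\cup X)<(1-\varepsilon)^2b_i]\le e^{-\varepsilon^2/(16\xi)}=\frac1{2m}.$$

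If $\phi_i(Q)\ge b_i$, this event cannot occur. So $Q\cup X$ meets all $m$ bounds with probability at least $1/2$. The $b_i$ are known, so success can be checked. Repeating the rounding $\lceil\log_2(1/\pi)\rceil$ times brings the total failure probability to at most $2\pi\le2^{-n}$. □

### A.6 Proof of Theorem 3

Compute $A_i\in[\mathtt{OPT}_i/2,\mathtt{OPT}_i]$. A *demand* is a pair $(i,l)$ with $1\le l\le\lceil4/\varepsilon\rceil$. A set $S$ *meets* it if $g_i(S)\ge l\varepsilon A_i/2$. There are $q$ demands. For a family $\Delta$ of at most $s$ demands, we use the truncation of Krause et al. (2008):

$$F_\Delta(S)=\sum_{(i,l)\in\Delta}\min\Big\{1,\frac{g_i(S)}{l\varepsilon A_i/2}\Big\}.$$

Build a set $X_\Delta$ in $J=\lceil\log_2(2s/\varepsilon)\rceil$ rounds, as in Anari et al. (2019). Each round adds a feasible set whose marginal $F_\Delta$-value is at least half the largest possible. Call $\Delta$ *served* if $F_\Delta(X_\Delta)\ge|\Delta|-\varepsilon/2$. In that case, $X_\Delta$ meets each demand of $\Delta$ up to a factor $1-\varepsilon/2$. If some feasible set meets all of $\Delta$, then each round at least halves the deficit $|\Delta|-F_\Delta$, so $\Delta$ is served.

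Start with $S_0=\emptyset$ and all demands unmarked. While some family $\Delta$ of exactly $s$ unmarked demands is served, add $X_\Delta$ to $S_0$ and mark its demands. This happens at most $q/s$ times. Then return $S_0\cup X_\Delta$ for every family $\Delta$ of fewer than $s$ unmarked demands.

Each output is a union of at most $(q/s+1)J$ feasible sets. The bounds on the list size and the running time follow from $\sum_{j\le s}\binom qj\le(eq/s)^s$.

Fix $S^*\in\mathcal I$, and let $\Delta^*$ be the family of unmarked demands that it meets. Any $s$ of these would form a served family, so $|\Delta^*|<s$. The family $\Delta^*$ is itself served. Hence the output $S=S_0\cup X_{\Delta^*}$ meets every demand met by $S^*$, up to a factor $1-\varepsilon/2$.

Taking $l=\lfloor2g_i(S^*)/(\varepsilon A_i)\rfloor\le4/\varepsilon$, where the case $l=0$ is trivial, gives

$$g_i(S)\ge(1-\varepsilon/2)\big(g_i(S^*)-\varepsilon A_i/2\big)\ge g_i(S^*)-\varepsilon\,\mathtt{OPT}_i.$$

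Finally, multiplying $L\le2qJ/s$ by $1+\ln M\le2s\ln(eq/s)$ gives the last assertion. □
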